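# The Deformed Consensus Protocol Can Have Quadratically Many Stability Intervals on Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how often the deformed consensus protocol can lose and regain stability as its parameter $s$ varies. With $n$ agents and undirected communication there are at most $n+1$ stability intervals, and their endpoints solve a quadratic eigenvalue problem of size $n$. We show that for unweighted directed graphs the maximum is $\Theta(n^2)$, even when the graph is strongly connected and balanced. More strongly, for large $n$, stability or instability can be prescribed independently at $\Omega(n^2)$ closely spaced values of $s$ near $-1/10$. This is achieved while fixing the degrees, the determinant of the deformed Laplacian, and the adjacency, Laplacian and signless Laplacian spectra. Consequently, a regular quadratic eigenvalue problem that yields all the thresholds of a digraph needs size $\Omega(n^2)$ in the worst case. With degrees bounded by a suitable absolute constant, we obtain $\Omega(n^2/\log^2 n)$ stability intervals.

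## 1 Introduction

Much of consensus theory reads the behavior of a network off the spectrum of a graph matrix. For the standard protocol, one-way links do little harm: a strongly connected balanced digraph reaches average consensus just as a connected undirected graph does [1]. Morbidi [2] embedded this protocol in a one-parameter family generated by the *deformed Laplacian*, so that a supervisor can change the collective behavior by broadcasting one number $s$. For undirected graphs, the same matrix has been studied in connection with community detection [3], centrality [4], and the spectra of trees and joins [5].

The supervisor needs to know at which values of $s$ stability is lost. In the undirected case these thresholds solve a quadratic eigenvalue problem (QEP) of size $n$, which is the basis of the analysis in [2]. For digraphs, Morbidi treated paths and cycles and observed that the QEP misses thresholds at which oscillations set in. He found two such thresholds by trial and error and left their determination for general digraphs open [2, Example 2].

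This paper shows how far that approach can be carried. We construct strongly connected balanced digraphs on $n$ vertices with $\Omega(n^2)$ distinguished pairs of edges. Exchanging the heads of one pair opens its own window of instability, independently of the other pairs, and leaves the spectrum of the QEP unchanged. Thus one QEP spectrum is compatible with $2^{\Omega(n^2)}$ stability sets, although there are only $2^{n(n-1)}$ digraphs altogether.

The matching upper bound is classical. It follows from guardian maps [6,7], and [8] gives a related bound for matrix pencils. The closest lower bound that we know is due to Duan, Chen and Huang [9], who construct pencils of order $2(k-1)$ with $k$ stability intervals. Their count is linear in the dimension and their entries are freely chosen real numbers, whereas here only the presence or absence of an edge can be chosen.

Our proof borrows three ideas:

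- Two families of frequency curves form a mesh, whose crossings may unfold into bubbles of instability. This is familiar in rotor dynamics [10].
- Negative weights can be simulated in a double cover [11].
- A washout filter acts on oscillations without affecting equilibria [12].

The main task is to realize a mesh with disjoint, individually controlled bubbles by an unweighted digraph, using a bounded number of vertices per frequency.

Sect. 2 fixes the notation, and Sect. 3 states and proves the main theorem. Sect. 4 treats bounded degrees and further spectral data. Sect. 5 gives two hand-computed examples, and Sect. 6 concludes.

## 2 Preliminaries

Digraphs are finite and unweighted, without loops or repeated edges. Opposite edges are allowed. The adjacency matrix $\mathbf A$ has $a_{uv}=1$ when there is an edge from $v$ to $u$, and $\mathbf D$ is the diagonal matrix of in-degrees. We write $\mathbf L=\mathbf D-\mathbf A$ and $\mathbf Q=\mathbf D+\mathbf A$. A digraph is *balanced* if in-degree and out-degree agree at every vertex. A weakly connected balanced digraph is strongly connected.

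Throughout, $j=\sqrt{-1}$, $\mathbf J$ is a matrix of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. Constants in $O(\cdot)$ are absolute.

**Definition 1 (Deformed consensus protocol [2]).** For real $s$, the protocol is
$$
\dot{\mathbf x}=-\boldsymbol\Delta(s)\mathbf x,\qquad \boldsymbol\Delta(s)=(\mathbf D-\mathbf I)s^2-\mathbf As+\mathbf I. \tag{1}
$$
The finite eigenvalues of its QEP are the roots of $q(s)=\det(-\boldsymbol\Delta(s))$. ◇

**Definition 2 (Stability set).** The *stability set* $\mathcal S$ consists of the real $s$ for which (1) is asymptotically stable. It is open and contains $0$. Its connected components are the *stability intervals*, and its boundary points are the *thresholds*. We call (1) *unstable* if $-\boldsymbol\Delta(s)$ has an eigenvalue with positive real part. ◇

**Property 1 (Bauer–Fike [13, Sect. 6.3]).** If $\mathbf C=\mathbf U\boldsymbol\Lambda\mathbf U^{-1}$ with $\boldsymbol\Lambda$ diagonal, then each eigenvalue of $\mathbf C+\mathbf E$ is within $\|\mathbf U\|\|\mathbf U^{-1}\|\|\mathbf E\|$ of an eigenvalue of $\mathbf C$. ◇

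**Property 2 (Bialternate sum [6,7]).** For a real $n\times n$ matrix $\mathbf M$ with eigenvalues $\lambda_1,\dots,\lambda_n$, there is a real matrix $\mathbf M^{[2]}$ of size $\binom n2$, depending linearly on $\mathbf M$, whose eigenvalues are $\lambda_i+\lambda_k$, $i<k$. ◇

## 3 Stability intervals of directed graphs

### 3.1 Problem formulation and main result

We ask how many stability intervals, and how many different stability sets, are possible with $n$ agents. The standard guardian-map argument gives the following ceiling.

**Proposition 1 (Upper bound).** A digraph on $n$ vertices has at most $n(n+1)/2+1$ stability intervals, and its thresholds solve a regular QEP of size $n(n+1)/2$. An undirected graph has at most $n+1$ stability intervals, and its thresholds are roots of $q$.

*Proof:* The determinant of $\boldsymbol\Delta(s)\oplus\boldsymbol\Delta(s)^{[2]}$ has degree at most $n(n+1)$. It is positive on $\mathcal S$, so it is not identically zero, which is what *regular* means. It vanishes at each threshold, where $\boldsymbol\Delta(s)$ has a zero eigenvalue or a conjugate imaginary pair. Hence at least two roots, counted with multiplicity, lie between consecutive stability intervals. In the undirected case the spectrum is real, and the same argument applies to $\det\boldsymbol\Delta(s)$. ■

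The main result shows that the directed bound has the right order.

**Theorem 1 (Independent instability windows).** There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ there are an integer $m\ge cn$ and strongly connected balanced digraphs $\mathcal D_X$, $X\subseteq\{1,\dots,m^2\}$, on the same $n$ vertices, such that, with
$$
s_\tau=-\frac1{10}-\frac{\sqrt{439}}{20}\,\frac{\tau}{m^{10}},
$$
the following statements hold:

1. On $\mathcal D_X$, system (1) is unstable at $s_\ell$ for every $\ell\in X$. It is asymptotically stable at $s_\tau$ for every real $\tau\in[0,m^2+1]$ satisfying $|\tau-\ell|\ge1/2$ for all $\ell\in X$.
2. The matrix $\mathbf D$, the polynomial $q$, and the characteristic polynomials of $\mathbf A$, $\mathbf L$ and $\mathbf Q$ do not depend on $X$.
3. $\mathcal D_\emptyset$ has $m^2$ disjoint pairs of edges such that $\mathcal D_X$ is obtained by exchanging the two heads in each pair indexed by $X$.

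**Corollary 1.** For all sufficiently large $n$:

- The largest number of stability intervals of an $n$-vertex digraph lies between $c^2n^2+1$ and $n(n+1)/2+1$.
- The number of different stability sets lies between $2^{c^2n^2}$ and $2^{n(n-1)}$.
- Some strongly connected balanced $n$-vertex digraph has at least $2c^2n^2$ thresholds that are not roots of $q$. A regular matrix polynomial of size $N$ and degree $p$ that is singular at all of them satisfies $pN\ge2c^2n^2$.

*Proof:* By item 1, the stability set of $\mathcal D_X$ determines $X$. For $X=\{1,\dots,m^2\}$, stability and instability alternate at $\tau=\frac12,1,\frac32,\dots,m^2+\frac12$. This gives at least $m^2+1$ intervals and $2m^2$ thresholds. Since $\mathcal D_\emptyset$ is asymptotically stable on this whole range, the common polynomial $q$ has no root there. The upper bounds follow from Prop. 1 and from counting digraphs. Finally, the determinant of the matrix polynomial has degree at most $pN$. ■

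For the proof of Theorem 1, we put $t=-s>0$ and work with
$$
\mathbf H(t)=t^{-1}\boldsymbol\Delta(-t)=t^{-1}\mathbf I+t(\mathbf D-\mathbf I)+\mathbf A .
$$
System (1) is asymptotically stable exactly when $\mathbf H(t)$ has no eigenvalue $z$ with $\operatorname{Re}z\le0$. It is unstable when there is one with $\operatorname{Re}z<0$. Set
$$
t_0=\tfrac1{10},\qquad z_0=j\sqrt{439},\qquad \nu=20/\sqrt{439},
$$
$$
h_d(z,t)=t^{-1}+(d-1)t-z,\qquad g_d=-1/h_d\qquad(d=1,2,\dots),
$$
$$
\mathcal U=\{(z,t)\in\mathbb C^2:\ \operatorname{Re}z\le1,\ |t-t_0|\le0.01\}.
$$
On $\mathcal U$ we have $\operatorname{Re}t\ge0.09$ and $\operatorname{Re}t^{-1}\ge1/0.11$, whence
$$
\operatorname{Re}h_d\ge8+0.09\,d. \tag{2}
$$
A superscript $\circ$ will denote evaluation at $(z_0,t_0)$.

### 3.2 A special family of signed networks

We first allow negative edges and prescribed degrees. Prop. 2 will remove both freedoms.

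**Definition 3 (Signed network).** A *signed network* consists of a finite set $V$, a matrix $\mathbf W\in\{0,\pm1\}^{V\times V}$ with zero diagonal, and positive integers $d_v$, called *nominal degrees*. A nonzero entry $w_{uv}$ is an edge from $v$ to $u$. We put
$$
\mathbf H_W(t)=t^{-1}\mathbf I+t(\operatorname{diag}(d_v)-\mathbf I)+\mathbf W.\qquad\diamond
$$

**Definition 4 (Oscillator).** The *oscillator of type* $\kappa\in\{0,1\}$ has two vertex classes, $P$ of size $22$ and $P'$ of size $20$. The nominal degrees are $101+20\kappa$ on $P$ and $101-20\kappa$ on $P'$. We set $w_{uv}=1$ for $u\in P$, $v\in P'$, and $w_{uv}=-1$ for all other $u\neq v$. One vertex of $P$ is the *port*. The matrix $\mathbf H_W(t)$ of this network is denoted by $\mathbf C_\kappa(t)$. ◇

Both types touch the stability boundary at $(z_0,t_0)$, but only type 1 changes its frequency $\operatorname{Im}z$ with $t$.

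**Lemma 1 (Oscillator spectrum).** For real $t$ near $t_0$:

- $\mathbf C_\kappa(t)$ is diagonalizable, with a bounded eigenvector matrix whose inverse is also bounded. Its eigenvalues are
$$
\zeta_\kappa(t)=\frac{(1-10t)^2}{t}+j\sqrt{440-(20\kappa t-1)^2},
$$
the conjugate $\overline{\zeta_\kappa(t)}$, and $40$ real numbers greater than $9$.
- For $z$ near $z_0$, the principal submatrix of $\mathbf C_\kappa(t)-z\mathbf I$ that omits the port is invertible. Its scalar Schur complement $\phi_\kappa$ is analytic and, for a constant $\rho_\kappa\ne0$,
$$
\rho_\kappa\phi_\kappa(z,t)=z_0-z-j\kappa\nu(t-t_0)+O(|z-z_0|^2+|t-t_0|^2). \tag{3}
$$

*Proof:* A vector supported on one class with zero sum is an eigenvector, with eigenvalue $t^{-1}+(100\pm20\kappa)t+1>9$. On vectors that are constant on each class, $\mathbf C_\kappa(t)$ acts as
$$
\theta\mathbf I+\begin{bmatrix}20\kappa t-1&20\\-22&1-20\kappa t\end{bmatrix},\qquad \theta=\frac{(1-10t)^2}{t}.
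$$
This matrix has the distinct eigenvalues $\zeta_\kappa,\overline{\zeta_\kappa}$, which proves the first item.

Decomposing the unit vector at the port in the same way, we find that the port's diagonal entry of $(\mathbf C_\kappa(t)-z\mathbf I)^{-1}$ is
$$
G=\frac{\theta+1-20\kappa t-z}{22(\zeta_\kappa-z)(\overline{\zeta_\kappa}-z)}+\frac{21/22}{t^{-1}+(100+20\kappa)t+1-z}.
$$
Thus $(\zeta_\kappa-z)G$ is analytic at $(z_0,t_0)$, with value $\rho_\kappa=(z_0+2\kappa-1)/(44z_0)\neq0$. By Cramer's rule, the minor omitting the port equals $G\det(\mathbf C_\kappa(t)-z\mathbf I)$. It is nonzero at $(z_0,t_0)$ because $z_0$ is a simple eigenvalue. Finally, $\phi_\kappa=1/G$, $\zeta_\kappa(t_0)=z_0$ and $\zeta_\kappa'(t_0)=-j\kappa\nu$, which gives (3). ■

**Definition 5 (Oscillator network).** An *oscillator network of order* $m$ is a weakly connected signed network made of $2m$ disjoint oscillators and some *auxiliary* vertices. Oscillator $\alpha$ has port $p_\alpha$ and type $\kappa(\alpha)$, equal to $0$ for $\alpha\le m$ and to $1$ otherwise. Edges that do not belong to an oscillator are *external*. We require that:

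1. Each external edge joins an auxiliary vertex with a port or with another auxiliary vertex.
2. The auxiliary vertices span no directed cycle.
3. Each vertex $v$ has at most $d_v$ entering edges, at most $d_v$ leaving edges, and at most $2+d_v/10$ incident external edges. ◇

The *gain* of a directed path is the product of its edge signs and of $g_{d_v}$ over its interior vertices. The *coupling matrix* $\mathbf E(z,t)$ has size $2m$. Its entry $E_{\alpha\beta}$ is the sum of the gains of the paths of external edges from $p_\beta$ to $p_\alpha$ with auxiliary interior. For $\alpha=\beta$ these paths are closed.

In a suitable order, the auxiliary block of $\mathbf H_W(t)-z\mathbf I$ is triangular with diagonal entries $h_{d_v}$. Expanding its inverse in a finite Neumann series and taking the Schur complement gives
$$
\det(\mathbf H_W(t)-z\mathbf I)=\Big(\prod_{v\text{ aux.}}h_{d_v}\Big)\det\Big(\bigoplus_\alpha\mathbf C_{\kappa(\alpha)}(t)-z\mathbf I+\boldsymbol\Pi\mathbf E(z,t)\boldsymbol\Pi^T\Big), \tag{4}
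$$
where the columns of $\boldsymbol\Pi$ are the unit vectors of the ports.

We now turn an oscillator network into a digraph. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count the edges entering and leaving $v$, and put
$$
\sigma=\sum_v(d_v-\mathrm{in}(v))=\sum_v(d_v-\mathrm{out}(v)).
$$
The non-port vertices of the oscillators ensure that $\sigma\ge m$. Let $\Gamma$ be a disjoint union of complete digraphs with $k$ vertices each, and let $\mu=\lceil\sigma/|\Gamma|\rceil$. Assume that
$$
|\Gamma|\ge\max_v d_v,\qquad k\ge600\mu,\qquad\text{and either }|\Gamma|=k\text{ or }|\Gamma|\le\sigma. \tag{5}
$$
The *lift* of the network consists of $\Gamma$ and two vertices $v^+,v^-$ for each $v\in V$. Besides the edges of $\Gamma$, it has the following ones:

- If $w_{uv}=1$, add $v^\pm\to u^\pm$. If $w_{uv}=-1$, add $v^\pm\to u^\mp$.
- List the vertices of $\Gamma$ cyclically to form a sequence of length $\sigma$. Cut it into consecutive segments of lengths $d_v-\mathrm{in}(v)$, using a fixed order of $V$. Each vertex in the segment of $v$ sends an edge to both $v^+$ and $v^-$.
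- Cut the same sequence again, with lengths $d_v-\mathrm{out}(v)$. Each vertex in the new segment of $v$ receives an edge from both $v^+$ and $v^-$.

**Proposition 2 (Lift).** The lift is a strongly connected balanced digraph. In a basis independent of the edge signs,
$$
\mathbf A=\mathbf W\oplus\mathbf A_+,\qquad \mathbf D=\operatorname{diag}(d_v)\oplus\mathbf D_+,
$$
where $\mathbf A_+$ and $\mathbf D_+$ do not depend on the signs. Accordingly, $\mathbf H(t)=\mathbf H_W(t)\oplus\mathbf H_+(t)$. For $t\in[0.09,0.11]$, all eigenvalues of $\mathbf H_+(t)$ have positive real part.

*Proof:* No segment is longer than $|\Gamma|$, so no edge is repeated. The vertices $v^\pm$ have in- and out-degree $d_v$. A vertex $\gamma\in\Gamma$ that occurs $\mu_\gamma\le\mu$ times in the sequence has in- and out-degree $k-1+2\mu_\gamma$. Hence the lift is balanced.

Some pair $v^+,v^-$ has a common neighbor in $\Gamma$. Every $u^\pm$ is weakly connected to one of $v^\pm$, and by (5) the sequence meets every component of $\Gamma$. The lift is therefore weakly, and so strongly, connected.

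Exchanging all $v^+$ with $v^-$ is an automorphism, so its antisymmetric and symmetric vectors form invariant subspaces. Antisymmetric vectors vanish on $\Gamma$, and $\mathbf A$ acts on them as $\mathbf W$. On symmetric vectors the signs play no role.

It remains to prove that $\boldsymbol\xi^T\mathbf H(t)\boldsymbol\xi>0$ for every real symmetric $\boldsymbol\xi\neq\mathbf 0$. Let $\boldsymbol\xi$ equal $x_v$ at $v^\pm$ and $y_\gamma$ at $\gamma\in\Gamma$. We bound four contributions from below.

- By (2), the diagonal contributes at least $\sum_v(16+0.18d_v)x_v^2+\sum_\gamma(7+0.09k)y_\gamma^2$.
- Within an oscillator the unsigned adjacency matrix is $\mathbf J-\mathbf I\succeq-\mathbf I$. On external edges we use $2x_ux_v\ge-x_u^2-x_v^2$. By Def. 5, the lifted edges together contribute at least $-\sum_v(4+0.1d_v)x_v^2$.
- The edges inside $\Gamma$ contribute at least $-\sum_\gamma y_\gamma^2$.
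- Each occurrence of $\gamma$ in a segment of $v$ contributes $2x_vy_\gamma\ge-0.04x_v^2-25y_\gamma^2$. There are at most $2d_v$ occurrences for each $v$, and at most $2\mu$ for each $\gamma$.

The total is at least $12\sum_vx_v^2+\sum_\gamma(6+0.09k-50\mu)y_\gamma^2$, which is positive by (5). ■

### 3.3 Stability conditions for oscillator networks

We now detune the oscillators so that the $m$ moving frequencies meet the $m$ fixed ones at $m^2$ different values of $t$. Put
$$
\eta=m^{-10},\qquad \delta=m^{-3},\qquad \mathbf R=\operatorname{diag}(\rho_{\kappa(\alpha)}).
$$
For $a,b\in\{1,\dots,m\}$, let $B_{ba}=1$ if $(a-1)m+b\in X$, and $B_{ba}=-1$ otherwise. Define
$$
\mathbf Z=\begin{bmatrix}\operatorname{diag}_a\big(\delta-j(a-1)m\big)&2\delta\mathbf J\\ 2\delta\mathbf B&\operatorname{diag}_b(\delta+jb)\end{bmatrix}.
$$

**Proposition 3 (Resonances).** Let $m$ exceed a suitable absolute constant, and suppose that an oscillator network of order $m$ satisfies
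$$
\sup_{\mathcal U}\|\mathbf E\|\le m^{-7},\qquad \|\mathbf E^\circ-\eta\mathbf R^{-1}\mathbf Z\|\le m^{-14}. \tag{6}
$$
Then its lift satisfies item 1 of Theorem 1.

*Proof:* Let $t=-s_\tau=t_0+\eta\tau/\nu$ with $0\le\tau\le m^2+1$, so that $|t-t_0|=O(m^{-8})$. By Prop. 2, it suffices to examine $\mathbf H_W(t)$.

*Localization.* Suppose that $z$ is an eigenvalue with $\operatorname{Re}z\le0$. By (2) and (4), it is an eigenvalue of $\bigoplus\mathbf C_{\kappa(\alpha)}(t)+\boldsymbol\Pi\mathbf E(z,t)\boldsymbol\Pi^T$. Property 1 and Lemma 1 then place it within $K_0m^{-7}$ of $z_0$ or $\overline{z_0}$, for an absolute constant $K_0\ge1$. As $\mathbf H_W(t)$ is real, we need only study the disk $|z-z_0|\le K_0m^{-7}$.

*Reduction to the ports.* In this disk, Lemma 1 lets us eliminate the remaining non-port vertices. Thus $z$ is an eigenvalue if and only if $\operatorname{diag}(\phi_{\kappa(\alpha)})+\mathbf E$ is singular. The matrix $\mathbf E$ is holomorphic on $\mathcal U$, so Cauchy's estimates and (6) give $\|\mathbf E(z,t)-\mathbf E^\circ\|=O(m^{-14})$. Write $z=z_0+\eta w$. Since $m^{-14}/\eta=\delta/m$, relations (3) and (6) yield, in spectral norm,
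$$
\eta^{-1}\mathbf R\big(\operatorname{diag}(\phi_{\kappa(\alpha)})+\mathbf E\big)=\mathbf Y+O(\delta/m),\qquad 
\mathbf Y=\mathbf Z-w\mathbf I-j\tau(\mathbf 0\oplus\mathbf I_m). \tag{7}
$$

*Reduction to at most two ports.* The diagonal entries of $\mathbf Y$ are
$$
y_a=\delta-j(a-1)m-w,\qquad y'_b=\delta+j(b-\tau)-w.
$$
Call an index *resonant* if its entry has modulus less than $1/4$. Entries in the same family differ by at least $1$, so each family has at most one resonant index.

The left side of (7) differs from the diagonal part of $\mathbf Y$ by $O(m\delta)$. Its nonresonant principal block therefore has an inverse of norm at most $8$. If no index is resonant, the matrix is nonsingular. Otherwise, the Schur complement of that block is
$$
\mathbf Y_{\rm res}+O(\delta/m)+O(m^2\delta^2)=\mathbf Y_{\rm res}+O(\delta/m), \tag{8}
$$
where $\mathbf Y_{\rm res}$ is the resonant principal submatrix of $\mathbf Y$.

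*Stability.* Let $\operatorname{Re}w\le0$ and $|\tau-\ell|\ge1/2$ for all $\ell\in X$. All diagonal entries of $\mathbf Y$ have real part at least $\delta$. If both $a$ and $b$ are resonant, then
$$
|(a-1)m+b-\tau|=|y'_b-y_a|<1/2,
$$
so $B_{ba}=-1$. The off-diagonal part of $\mathbf Y_{\rm res}$ is then real and skew-symmetric. With either one or two resonant indices, we obtain
$$
\operatorname{Re}(\mathbf v^*\mathbf Y_{\rm res}\mathbf v)\ge\delta\|\mathbf v\|^2 .
$$
Hence (8) is nonsingular for large $m$, and no eigenvalue has $\operatorname{Re}z\le0$.

*Instability.* Let $\tau=(a-1)m+b\in X$. Then $y_a=y'_b=:y$ and $B_{ba}=1$. Let $w$ range over the disk $|y-2\delta|\le\delta/2$. There $\operatorname{Re}w\le-\delta/2$ and $|z-z_0|=O(m^{-8})$, and the resonant indices are exactly $a$ and $b$. The determinant of (8) is holomorphic in $w$ and equals
$$
y^2-4\delta^2+O(\delta^2/m).
$$
On the boundary, $|y^2-4\delta^2|\ge7\delta^2/4$. By Rouché's theorem the determinant has a zero in the disk, which gives an eigenvalue with $\operatorname{Re}z<0$. ■

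### 3.4 Realization with linearly many vertices

Condition (6) asks for polynomially small errors, and we can afford only $O(1)$ auxiliary vertices per oscillator. We therefore store the required precision in the degrees.

A *bundle* from $u$ to $v$ is a family of internally disjoint signed paths from $u$ to $v$, each with a nonempty interior of new auxiliary vertices. Its *size* is the number of new vertices, and its gain is the sum of the gains of its paths. Every polynomial in the $g_d$ with integer coefficients and no constant term is the gain of a bundle. By expanding, the product of the gains of two bundles of bounded size is again the gain of a bundle of bounded size.

**Lemma 2 (Tuning).** For large $m$ and each complex $y$ with $|y|\le m^{-1}$, there is a bundle of size $O(1)$, with nominal degrees at most $10m$, whose gain $T$ satisfies
$$
|T^\circ-y|\le m^{-14},\qquad \sup_{\mathcal U}|T|=O(|y|).
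$$

*Proof:* We have $g_d^\circ=-10/(d+99-10z_0)$. For real $x$ with $m^{-15}\le|x|\le m^{-1/2}$, take
$$
k=\lceil\log_m(1/|x|)\rceil\le15,\qquad d=\lceil10|x|^{-1/k}\rceil .
$$
Then $10\sqrt m\le d\le10m$ and, with a suitable sign,
$$
\pm(g_d^\circ)^k=x\big(1+O(m^{-1/2})\big). \tag{9}
$$

Start with the residual $r=y$. While $|r|>m^{-14}$, write $r=x_0+x_1g_1^\circ$ with real $x_0,x_1=O(|r|)$. This is possible because $g_1^\circ$ is a fixed nonreal number. Discard any $x_i$ with $|x_i|<m^{-15}$. For each remaining $x_i$, add a path of gain $\pm g_1^{\,i}g_d^{\,k}$, with the sign, $d$ and $k$ given by (9).

The new residual has modulus $O(m^{-1/2}|r|)\le m^{-1/3}|r|$, so the process ends within $39$ steps. Each added gain is $O(|y|)$ at $(z_0,t_0)$ and has at most $16$ factors. By (2), $|g_d|=O(|g_d^\circ|)$ on $\mathcal U$, uniformly in $d$. This gives the second estimate. ■

To hide the couplings from $q$ and from the usual spectra, we use the filter
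$$
F=t(t^2-1)\,(tz)\,g_1^6g_2^6. \tag{10}
$$
Since $t=h_2-h_1$ and $tz=1-th_1$, the expression $t(t^2-1)(tz)$ is an integer polynomial of degree $5$ in $h_1,h_2$. Thus $F$ is the gain of a fixed bundle. Moreover, $F^\circ\ne0$.

*Proof of Theorem 1:* Take $m$ oscillators of each type, and let $N=20m$. For each $\alpha$, add auxiliary vertices $o_\alpha,i_\alpha,f_\alpha$ of nominal degree $N$, and positive edges $p_\alpha\to o_\alpha$ and $i_\alpha\to p_\alpha$. Let $T_\alpha$ and $U_\alpha$ be the gains given by Lemma 2 for the respective targets
$$
\frac{\eta Z_{\alpha\alpha}}{\rho_{\kappa(\alpha)}(g_N^\circ)^2}=O(m^{-6}),\qquad 
\frac{2\eta\delta}{\rho_{1-\kappa(\alpha)}(g_N^\circ)^3F^\circ}=O(m^{-10}).
$$
These targets do not depend on $X$. Complete the network with:

- a bundle of gain $T_\alpha$ from $o_\alpha$ to $i_\alpha$;
- a bundle of gain $FU_\alpha$ from $o_\alpha$ to $f_\alpha$;
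- an edge $f_\beta\to i_\alpha$ with the sign of $Z_{\alpha\beta}$, whenever $\alpha$ and $\beta$ have different types.

The only possibly nonzero entries of the coupling matrix are
$$
E_{\alpha\alpha}=g_N^2T_\alpha,\qquad E_{\alpha\beta}=\operatorname{sgn}(Z_{\alpha\beta})\,g_N^3FU_\beta\quad(\kappa(\alpha)\ne\kappa(\beta)). \tag{11}
$$
On $\mathcal U$ they are $O(m^{-8})$ and $O(m^{-13})$, respectively. Every entry of $\mathbf E^\circ-\eta\mathbf R^{-1}\mathbf Z$ is $O(m^{-16})$. Hence (6) holds for large $m$.

We next check Def. 5. The second target has modulus of exact order $m^{-10}$, so each $U_\alpha$ is nonzero and the network is weakly connected. The auxiliary part is acyclic. Ports and bundle vertices have one entering and one leaving external edge. Each of $o_\alpha,i_\alpha,f_\alpha$ has at most $m+O(1)\le N/10$ incident edges.

The network has $|V|\le K_1m$ vertices, for an absolute constant $K_1\ge1$. Given a large $n$, choose $m=\lfloor n/(602K_1)\rfloor$, and let $\Gamma$ be one complete digraph with $n-2|V|\ge600K_1m$ vertices. Then $|\Gamma|\ge\max d_v$ and $\mu\le|V|$, so (5) holds. Let $\mathcal D_X$ be the lift. Props. 2 and 3 give strong connectivity, balance and item 1.

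The set $X$ affects only the signs of the $m^2$ edges $f_a\to i_{m+b}$. Changing one such sign exchanges the heads of its two lifted edges. This proves item 3 and shows that $\mathbf D$ is fixed.

For the rest of item 2, consider
$$
\chi_X(u,t)=\det\big(u\mathbf I+t(\mathbf D-\mathbf I)+\mathbf A\big).
$$
By Prop. 2, this polynomial is a factor independent of $X$ times the determinant (4), written in the variable $u=t^{-1}-z$. In that variable,
$$
h_d=u+(d-1)t,\qquad F=t(t^2-1)(1-tu)g_1^6g_2^6,
$$
and (4) is an identity of rational functions, valid wherever no $h_{d_v}$ vanishes.

By (11), its right side does not depend on $X$ when $F=0$. On each of the curves $t=0$, $t=1$, $t=-1$ and $tu=1$, the $h_{d_v}$ have only finitely many zeros. By continuity, the restrictions of $\chi_X$ to these four curves do not depend on $X$. They are
$$
\det(u\mathbf I+\mathbf A),\quad\det((u-1)\mathbf I+\mathbf Q),\quad\det((u+1)\mathbf I-\mathbf L),\quad t^{-n}\det\boldsymbol\Delta(-t),
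$$
which completes the proof. ■

**Remark 1.** Negative values of $s$ are essential. For $s\ge0$, the matrix $-\boldsymbol\Delta(s)$ has nonnegative off-diagonal entries, so by Perron–Frobenius theory it has a real rightmost eigenvalue. All positive thresholds are therefore roots of $q$, and there are at most $2n$ of them. ◇

## 4 Extensions

### 4.1 Digraphs of bounded degree

The digraphs of Theorem 1 are dense. If each agent has a bounded number of neighbors, the count of intervals drops by at most a factor $O(\log^2n)$.

**Theorem 2 (Bounded degree).** There are absolute constants $c'>0$ and $d^*$ such that, for every sufficiently large $n$, some strongly connected balanced digraph with at most $n$ vertices and in-degrees at most $d^*$ has at least $c'n^2/\log^2n$ stability intervals.

*Proof:* We realize (6) for $X=\{1,\dots,m^2\}$. All auxiliary vertices get the nominal degree $d=20r$. Write $g=g_d$ and $\xi=g^\circ$, a nonreal number. Since $|\xi|\sim1/(2r)$, estimate (2) allows us to fix a large integer $r$ with
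$$
|\xi|\ge r^{-2},\qquad \sup_{\mathcal U}|g|\le|\xi|^{0.9}\le1/2.
$$

*Expansion in base $\xi$.* Let $m^{-16}<|y|\le m^{-7}$, and let $k_0$ be the largest integer with $|y|\le|\xi|^{k_0}$. Then $k_0+1>3.5\log_rm$.

A residual of modulus at most $|\xi|^k$ can be written as $\xi^{k+1}(x_0+x_1\xi)$ with bounded real $x_0,x_1$. Rounding them to the nearest integers leaves a residual of modulus at most $|\xi|^{k+1}$. Iterating from $k=k_0$ gives a nonzero polynomial $T(x)=\sum_{k=k_0+1}^{k_1}a_kx^k$, with integer coefficients $|a_k|\le K=O(1)$ and $k_1=O(\log m)$, such that
$$
|T(\xi)-y|\le m^{-16},\qquad \sup_{\mathcal U}|T(g)|=O(|y|^{0.9}). \tag{12}
$$

*Wiring.* Let $S,S'$ be nonempty sets of at most $m$ ports each. We build an acyclic module with gain $T(g)$ from each port of $S$ to each port of $S'$. All trees below are complete $r$-ary trees of the least depth that provides enough leaves, and all edges in the following list are positive.

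- The ports of $S$ feed distinct leaves of an in-tree, whose root feeds a path $v_1\to\dots\to v_{k_1}$.
- Each $v_i$ feeds the root of its own out-tree with at least $K$ leaves.
- A second in-tree has at least $Kk_1$ leaves. Its root feeds the root of an out-tree, distinct leaves of which feed the ports of $S'$.

Consider an edge from a leaf of the out-tree of $v_i$ to a leaf of the second in-tree. It creates exactly one path from each port of $S$ to each port of $S'$. That path has $i+k_2$ auxiliary vertices, where $k_2$ does not depend on the edge and
$$
k_2\le2\log_rm+O(\log\log m)<k_0.
$$
For each $k\in\{k_0+1,\dots,k_1\}$, add $|a_k|$ such edges with $i=k-k_2$ and with the sign of $a_k$, never reusing a leaf. The module is weakly connected and has gain $T(g)$. It has $O(|S|+|S'|+\log m)$ vertices, each with at most $r+2\le2+d/10$ incident edges.

*Assembly.* Use one module for each diagonal entry of $\eta\mathbf R^{-1}\mathbf Z$, and one for each of its two off-diagonal blocks, whose entries are constant for our $X$. All targets lie in the range treated above. By (12),
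$$
\sup_{\mathcal U}\|\mathbf E\|=O(m^{-7.2})+O(m\cdot m^{-11.7}),\qquad \|\mathbf E^\circ-\eta\mathbf R^{-1}\mathbf Z\|\le2m^{-15}.
$$
Hence (6) holds for large $m$. Each port has four external edges, so Def. 5 holds too.

We have $|V|=O(m\log m)$ and $m\le\sigma=O(|V|)$. Let $\Gamma$ consist of $\lfloor\sigma/1200\rfloor$ complete digraphs on $1200$ vertices. For large $m$ we have $\mu\le2$, and (5) holds. The lift has $O(m\log m)$ vertices and in-degrees at most $d^*=\max(20r,1203)$. By Prop. 3 it has at least $m^2+1$ stability intervals. Taking $m$ to be a small multiple of $n/\log n$ ends the proof. ■

### 4.2 Further spectral data

Knowing the whole spectrum of $\boldsymbol\Delta(s)$ at a few more values of $s$ does not remove the ambiguity.

**Proposition 4.** Let $\Sigma$ be a finite set of real algebraic numbers with $-1/10\notin\Sigma$. Theorem 1 remains true if we also require the characteristic polynomial of $\boldsymbol\Delta(s)$ to be independent of $X$ for each $s\in\Sigma$. The constant $c$ and the lower bound on $n$ then depend on $\Sigma$.

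*Proof:* Choose $p\in\mathbb Z[t]$ that vanishes on $-\Sigma$ but not at $t_0$, and multiply (10) by $p(t)(g_1g_2)^{\deg p}$. The result is again the gain of a fixed bundle and is nonzero at $(z_0,t_0)$. The proof of Theorem 1 goes through, and now also shows that $\chi_X(\cdot,-s)$ is independent of $X$ for $s\in\Sigma$. That polynomial determines the characteristic polynomial of $\boldsymbol\Delta(s)$. ■

Table 1 collects the bounds.

| Topology, at most $n$ vertices | Largest number of stability intervals | Are all thresholds roots of $q$? |
|---|---|---|
| Undirected | at most $n+1$ | Yes |
| Directed, even if strongly connected and balanced | $\Theta(n^2)$ | Not in general |
| The same, with in-degrees at most $d^*$ | between $\Omega(n^2/\log^2n)$ and $O(n^2)$ | Not in general |

*Table 1. Worst-case behavior of protocol (1).*

## 5 Illustrative examples

**Example 1 (One invisible window).** Replace each vertex of a directed triangle by $15$ vertices, and each edge by all edges from one class to the next. The eigenvalues of $\boldsymbol\Delta(s)$ are $14s^2-\lambda s+1$ with $\lambda\in\{0,15,15e^{\pm2\pi j/3}\}$. Therefore
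$$
\mathcal S=(-\infty,-\tfrac27)\cup(-\tfrac14,\tfrac1{14})\cup(1,\infty),
$$
whereas the only real roots of $q$ are $1/14$ and $1$. Theorem 1 produces quadratically many windows that $q$ misses in this way. ◇

**Example 2 (Roots versus sign).** For undirected graphs, the roots of $q$ contain all thresholds, but the sign test of [2, Prop. 12] can fail. For the $7$-cube at $s=0.4$, the negative eigenvalues of $\boldsymbol\Delta(s)$ are $-0.84$, once, and $-0.04$, seven times. Thus $n=128$ is even and $q(s)>0$, yet (1) is unstable. That test has not been used above. ◇

## 6 Conclusions and future work

We have shown that directed communication raises the worst-case number of stability intervals of the deformed consensus protocol from at most linear to quadratic. The generic guardian-map method is therefore optimal in size, up to a constant factor, among regular QEPs that yield all thresholds. This remains so for unweighted, strongly connected, balanced digraphs.

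The results are asymptotic. The constant $c$ is very small, and the windows we construct have width $O(n^{-10})$ and accumulate at $s=-1/10$. We do not know whether quadratically many windows can be spread evenly over a fixed range of $s$, or whether the logarithmic loss in Theorem 2 is necessary.
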